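# A SHORT PENALTY PROOF OF THE GAUVIN–JANIN THEOREM ON DIRECTIONAL LIPSCHITZIAN OPTIMAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

Gauvin and Janin showed that the optimal solutions of a $C^2$ nonlinear program, restricted to a neighborhood of an optimum, move by $O(t)$ when the right-hand side is shifted by $tu$. They assume that Kuhn–Tucker multipliers exist, that $u$ has a positive product with every nonzero singular multiplier, and that a weak second-order condition holds. We prove this theorem with one penalty function, using only linear programming duality, elementary calculus and compactness. An example settles which index set must appear in the second-order condition. When the assumptions hold at every optimum and the feasible sets are uniformly compact, the min-max formula for the directional derivative of the optimal value follows.

Key words: Nonlinear programming, directional perturbation, Lipschitz stability, penalty function, optimal value function.

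## 1. INTRODUCTION

Let $I$ and $J$ be disjoint finite index sets and fix $u\in R^{I\cup J}$. For $t\ge0$ we study the program

$$P(tu):\qquad \min f_0(x),\ x\in R^n,\quad\text{s.t.}\quad f_i(x)\le tu_i\ \ (i\in I),\qquad f_i(x)=tu_i\ \ (i\in J),$$

whose data are of class $C^2$. Theorem 1 of Gauvin–Janin [6] states that, under the assumptions $H_1$–$H_3$ recalled below, the local optimal solutions $x(tu)$ near an optimum $x^*$ of $P(0)$ satisfy $|x(tu)-x^*|=O(t)$. The multipliers need not be unique or bounded. Related results are due to Shapiro [14] and Auslender–Cominetti [1]. A general theory, with the second-order condition imposed only on critical directions, is in Bonnans–Shapiro [4, Chapter 4 and Section 5.2].

The difficulty is to find feasible points of $P(tu)$ with a low enough cost. The proof in [6] imports from Gauvin–Janin [5] a feasible arc and an upper estimate of the optimal value with error $O(t^2)$. In [4] the assumption on $u$ is used in a primal form, a directional regularity condition going back to Gollan [9]. The feasible points then come from Robinson's stability theorem [12].

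Our proof bypasses these constructions. Suppose that an optimal solution lies at a distance $r$ from $x^*$, with $t/r\to0$. We minimize

$$\text{(constraint violation at }x)+|x-x^*-t\bar y|^2/r^2,$$

where $\bar y$ solves the linearized program. The weight $1/r^2$ is small enough for the minimizer to be feasible. It is large enough for the cost of the minimizer to match the linear prediction up to $o(r^2)$, and this already contradicts the second-order condition. No implicit function, open mapping or metric regularity theorem is used. We also need no primal form of the assumption on $u$, no linear independence of gradients and no multiplier of maximal support. Equalities and inequalities are handled together.

The devices involved have a history. McShane [11] obtains multipliers as limits of normalized constraint violations, and Bertsekas–Ozdaglar [3] exploit the sign information that such multipliers carry. Ioffe [10] obtains feasible points by minimizing a perturbed violation. The closest arguments are those of Gfrerer–Mordukhovich [8, Theorem 3.5] and Bai–Ye [2, Proposition 3.3], who minimize a violation plus a weighted square to prove error bounds for parametric systems. Our last step is the usual second-order argument, as in [6]. What we contribute is the shortcut obtained by taking the weight from the supposed non-Lipschitzian solution. The theorems themselves are not new.

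## 2. ASSUMPTIONS AND PRELIMINARIES

We largely keep the notation of [6]. Norms are Euclidean and gradients are row vectors. Put $F=(f_i)_{i\in I\cup J}$ and $L(x,\lambda)=f_0(x)+\lambda^TF(x)$, and let $R(tu)$ be the feasible set of $P(tu)$.

Let $x^*$ be an optimal solution of $P(0)$ and let $I(x^*)=\{i\in I\mid f_i(x^*)=0\}$. For $\lambda_0\in\{0,1\}$, the set $\Omega_{\lambda_0}(x^*)$ consists of the $\lambda\in R^{I\cup J}$ with

$$\lambda_0\nabla f_0(x^*)+\lambda^T\nabla F(x^*)=0,\qquad \lambda_i\ge0\ \ (i\in I(x^*)),\qquad \lambda_i=0\ \ (i\in I\setminus I(x^*)).$$

There are two first-order assumptions.

**$H_1$:** $\Omega_1(x^*)\ne\emptyset$.

**$H_2$:** $\lambda^Tu>0$ for every nonzero $\lambda\in\Omega_0(x^*)$.

We use one fact from linear programming [13, Chapters 7 and 8]. If a linear program is feasible and its objective improves along no recession direction of the feasible set, then the program and its dual both have optimal solutions, and their values agree. The recession cone of $\Omega_1(x^*)$ is $\Omega_0(x^*)$, so under $H_1$ and $H_2$ this applies to

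$$\sigma=\sigma(x^*)=\max\{-\lambda^Tu\mid\lambda\in\Omega_1(x^*)\}.$$

Let $\Omega_1(x^*,u)$ be the set of maximizers. The dual is the linearized program, and its optimal solutions are the vectors $\bar y$ with

$$\nabla f_0(x^*)\bar y=\sigma,\qquad \nabla f_i(x^*)\bar y\le u_i\ \ (i\in I(x^*)),\qquad \nabla f_i(x^*)\bar y=u_i\ \ (i\in J).\tag{1}$$

We fix one such $\bar y$.

Let $I^*(x^*,u)$ be the set of $i\in I$ such that $\lambda_i>0$ for some $\lambda\in\Omega_1(x^*,u)$. The tangent subspace and the critical cone are

$$E=\{y\mid\nabla f_i(x^*)y=0,\ i\in I^*(x^*,u)\cup J\},$$

$$D(x^*)=\{y\mid\nabla f_i(x^*)y\le0,\ i\in I(x^*)\cup\{0\};\ \ \nabla f_i(x^*)y=0,\ i\in J\}.$$

The second-order assumption of [6] is the first of the following two. We need only the second.

**$H_3$:** Each nonzero $y\in E$ satisfies $y^T\nabla^2L(x^*,\lambda)y>0$ for some $\lambda\in\Omega_1(x^*,u)$.

**$H_3'$:** Each nonzero $y\in D(x^*)$ satisfies $y^T\nabla^2L(x^*,\lambda)y>0$ for some $\lambda\in\Omega_1(x^*,u)$.

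If $y\in D(x^*)$ and $\lambda\in\Omega_1(x^*)$, the sum $\nabla f_0(x^*)y+\sum_i\lambda_i\nabla f_i(x^*)y$ is zero and has no positive term, so all its terms vanish. Hence $D(x^*)\subset E$, and $H_3$ implies $H_3'$.

The displayed definition of $E$ in [6] shows a larger index set $I(x^*,u)$ in place of $I^*(x^*,u)$. It consists of the $i\in I(x^*)$ whose inequality in (1) is binding for some solution $\bar y$. We read this as a misprint, since the accompanying words and the proof in [6] both refer to $I^*(x^*,u)$. Example 1 shows that the theorem would be false with $I(x^*,u)$.

Given a compact neighborhood $X$ of $x^*$, a *local optimal solution* $x(tu)$ is a minimizer of $f_0$ on $R(tu)\cap X$.

Until the end of Section 3 we translate so that $x^*=0$ and $f_0(x^*)=0$. For $\lambda\in\Omega_1(x^*,u)$, the function $L(\cdot,\lambda)$ and its gradient then vanish at $0$. Also $\lambda^TF(x)\le t\lambda^Tu=-t\sigma$ on $R(tu)$. Therefore

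$$f_0(x)-t\sigma\ \ge\ L(x,\lambda)=\tfrac12x^T\nabla^2L(0,\lambda)x+o(|x|^2),\qquad x\in R(tu).\tag{2}$$

## 3. DIRECTIONAL LIPSCHITZ CONTINUITY OF THE OPTIMAL SOLUTIONS

For $w\in R^{I\cup J}$, define $w^+$ by $w_i^+=\max(w_i,0)$ for $i\in I$ and $w_i^+=w_i$ for $i\in J$. Thus $x\in R(tu)$ exactly when $(F(x)-tu)^+=0$. Wherever $w^+\ne0$, the function $w\mapsto|w^+|$ is differentiable with gradient $\mu^T$, where $\mu=w^+/|w^+|$, and $\mu^Tw=|w^+|>0$.

**Lemma.** *Assume $H_1$ and $H_2$, and let $X$ be a compact neighborhood of $x^*=0$. Let $t_k,r_k>0$, with $r_k$ bounded and $t_k/r_k\to0$. Then for all large $k$ there is $z_k\in R(t_ku)\cap X$ such that*

$$f_0(z_k)=t_k\sigma+O(t_kr_k).$$

**Proof.** We omit the index $k$ and note that $t\to0$. Let $z$ minimize over $X$ the function

$$\varphi(x)=|(F(x)-tu)^+|+|x-t\bar y|^2/r^2 .$$

For large $k$, the point $t\bar y$ lies in $X$ and satisfies the constraints that are inactive at $0$. By (1) it violates the others by $O(t^2)$. So $\varphi(z)\le\varphi(t\bar y)=O(t^2)$, which gives

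$$z-t\bar y=O(tr).$$

In particular $z=O(t)$ and $f_0(z)=\nabla f_0(0)z+O(t^2)=t\sigma+O(tr)$.

Suppose that $z$ is infeasible along a subsequence. Put $w=F(z)-tu$ and $\mu=w^+/|w^+|$. We may assume that $\mu$ tends to a unit vector $\bar\mu$. For large $k$ the point $z$ is interior to $X$, so $\nabla\varphi(z)=0$, that is,

$$\mu^T\nabla F(z)=-2(z-t\bar y)^T/r^2=O(t/r)\to0 .$$

We have $\mu_i\ge0$ for $i\in I$. For large $k$ we also have $\mu_i=0$ for $i\in I\setminus I(x^*)$, because $w_i\to f_i(0)<0$. Hence $\bar\mu\in\Omega_0(x^*)$ and $\mu^TF(0)=0$. Since $z/t$ is bounded and $\mu^T\nabla F(0)\to0$,

$$0<\mu^Tw/t=\mu^T\nabla F(0)\,z/t-\mu^Tu+O(t)\ \longrightarrow\ -\bar\mu^Tu .$$

Thus $\bar\mu^Tu\le0$, contrary to $H_2$. □

**Theorem 1.** *Let $x^*$ be an optimal solution of $P(0)$ at which $H_1$, $H_2$ and either $H_3$ or the weaker $H_3'$ hold. Then $x^*$ has a compact neighborhood $X$ containing no other optimal solution of $P(0)$. For every such $X$ there are $\kappa,t_0>0$ such that, for $0<t<t_0$, local optimal solutions $x(tu)$ exist and all of them satisfy*

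$$|x(tu)-x^*|\le\kappa t .$$

**Proof.** Let $X$ be such a neighborhood; we check at the end that there is one. The Lemma with $r_k=\sqrt{t_k}$ applies to every sequence $t_k\downarrow0$. So the compact set $R(tu)\cap X$ is nonempty for small $t$, and local optimal solutions exist.

If the bound fails, there are $t_k\downarrow0$ and local optimal solutions $x_k$ of $P(t_ku)$ whose norms $r_k=|x_k|>0$ satisfy $t_k/r_k\to0$. Apply the Lemma with these $r_k$. Since $f_0(x_k)\le f_0(z_k)$, there is a constant $C$ such that, for large $k$,

$$f_0(x_k)\le t_k\sigma+Ct_kr_k.\tag{3}$$

Every cluster point of $(x_k)$ thus lies in $R(0)\cap X$ and has cost at most $0$. By the choice of $X$, we get $x_k\to0$.

Pass to a subsequence along which $x_k/r_k\to y$, with $|y|=1$. Divide by $r_k$ the inequality (3) and the constraints on $x_k$ indexed by $I(x^*)\cup J$. In the limit we find $y\in D(x^*)$. Take the multiplier $\lambda$ that $H_3'$ provides for $y$. By (2) and (3),

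$$0<\tfrac12y^T\nabla^2L(0,\lambda)y=\lim_k\frac{L(x_k,\lambda)}{r_k^2}\le\lim_k\frac{Ct_k}{r_k}=0,$$

a contradiction.

Finally, if no suitable $X$ existed, there would be optimal solutions $x_k\ne0$ of $P(0)$ tending to $0$. They satisfy (3) with $t_k=0$, and the preceding paragraph gives the same contradiction. □

The example below shows that $I^*(x^*,u)$ cannot be replaced by $I(x^*,u)$ in the definition of $E$. It adds one constraint to Example 1 of [6].

**Example 1.** Take $u=(0,2,0)$ and the program

$$\min\,-x_2\quad\text{s.t.}\quad -x_1^2+x_2\le0,\qquad x_1^2+x_2\le2t,\qquad -x_1\le0 .$$

For $t=0$ the only optimum is $x^*=0$. Here $\Omega_0(x^*)=\{0\}$ and $\Omega_1(x^*)=\{\lambda\ge0\mid\lambda_1+\lambda_2=1,\ \lambda_3=0\}$, so $H_1$ and $H_2$ hold. We find $\Omega_1(x^*,u)=\{(1,0,0)\}$, and the solutions of (1) are the vectors $(a,0)$ with $a\ge0$. Hence $I^*(x^*,u)=\{1\}$ and $I(x^*,u)=\{1,3\}$.

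The subspace defined by $I(x^*,u)$ is $\{0\}$, on which the second-order condition holds vacuously. Yet the first two constraints add up to $x_2\le t$, with equality only if $x_1^2=t$. So $x(tu)=(\sqrt t,t)$, which is not $O(t)$. In agreement with Theorem 1, both $H_3$ and $H_3'$ fail at $y=(1,0)$, where the quadratic form equals $-2$.

## 4. DIRECTIONAL DERIVATIVE OF THE OPTIMAL VALUE FUNCTION

Let $p(tu)=\inf\{f_0(x)\mid x\in R(tu)\}$, let $p'(0;u)$ be its right derivative at $t=0$, and let $S(0)$ be the set of optimal solutions of $P(0)$. The same estimates give Theorems 2 and 3 of [6], which refine a result of Gauvin–Tolle [7]. We do not treat the Hölderian case, which [6] takes from [5].

If $H_1$ and $H_2$ hold at $x^*\in S(0)$, the Lemma with $r_k=\sqrt{t_k}$ yields

$$\limsup_{t\downarrow0}\,(p(tu)-p(0))/t\le\sigma(x^*).\tag{4}$$

**Theorem 2.** *Assume $H_1$ and $H_2$ at $x^*\in S(0)$. If for small $t>0$ the program $P(tu)$ has an optimal solution $x(tu)$ with $|x(tu)-x^*|=O(t)$, then*

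$$p'(0;u)=\max_{\lambda\in\Omega_1(x^*)}\{-\lambda^Tu\}.$$

**Proof.** Inequality (2) at $x(tu)$ gives $p(tu)-p(0)\ge t\sigma(x^*)-O(t^2)$. Combine this with (4). □

**Theorem 3.** *Suppose that $S(0)\ne\emptyset$, that the sets $R(tu)$ lie in one compact set for all small $t\ge0$, and that $H_1$, $H_2$ and $H_3'$ hold at every point of $S(0)$. Then*

$$p'(0;u)=\min_{x^*\in S(0)}\ \max_{\lambda\in\Omega_1(x^*)}\{-\lambda^Tu\}.$$

**Proof.** Put $q(t)=(p(tu)-p(0))/t$ and choose $t_k\downarrow0$ with $q(t_k)\to\liminf_{t\downarrow0}q(t)$. By (4), we have $\limsup_kp(t_ku)\le p(0)$. By compactness, $P(t_ku)$ therefore has an optimal solution $x_k$ for large $k$, and along a subsequence $x_k$ converges to some $x^*\in S(0)$.

For large $k$ the point $x_k$ lies in the neighborhood $X$ of Theorem 1, so it is a local optimal solution and $|x_k-x^*|=O(t_k)$. Then (2) gives $q(t_k)\ge\sigma(x^*)-O(t_k)$. Applying (4) at every point of $S(0)$, we obtain

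$$\sigma(x^*)\le\liminf_{t\downarrow0}q(t)\le\limsup_{t\downarrow0}q(t)\le\inf_{x\in S(0)}\sigma(x)\le\sigma(x^*).$$

So the derivative exists and the minimum is attained at $x^*$. □
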